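# Curvature Does Not Replace Long Edges: Congestion in Hyperbolic Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On uniform data in a hyperbolic ball of suitable radius, greedy search over a plain $k$-nearest neighbor ($k$-NN) graph takes about $\log n$ steps. For uniform Euclidean data, this speed requires long edges. Long edges can also spread the queries evenly over the nodes, and we ask whether curvature can do so too. We prove that it cannot. For every dataset in $\mathbb H^d$, an accurate greedy search with $T$ steps sends a fraction at least $c^d/(kT^{d-1})$ of all queries through a single node, and the exponent $d-1$ is optimal for monotone routes. For arbitrary searches along outgoing edges, the optimal exponent is $\beta d+O(1)$, where $\beta=\log_2(1+\sqrt2)\approx1.27$. If edges may also be followed backwards, no polynomial bound holds: symmetrized 2-NN graphs in $\mathbb H^3$ can be bounded-degree expanders. In Euclidean space, all three cases have exponent $d-1$.

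## 1 Introduction

Graph-based nearest neighbor search (NNS) answers a query $q$ by walking towards it along a graph built on the dataset. The simplest such graph joins each of the $n$ elements to its $k$ nearest neighbors. For uniform data on a $d$-dimensional sphere, a walk in this graph takes about $n^{1/d}$ steps, and long edges are added to shorten it (Malkov & Yashunin, 2018; Prokhorenkova & Shekhovtsov, 2020).

Prokhorenkova et al. (2022) found that negative curvature has a similar effect. For uniform data in a hyperbolic ball of suitable radius, the plain $k$-NN graph needs only about $\log n$ steps. This suggests that curvature is a substitute for long edges.

However, most geodesics between points of a hyperbolic ball pass near its center, so a few nodes can be expected to take part in a large share of the searches. Such nodes limit the throughput of a distributed index, and they are the ones worth caching. With long edges, they can be avoided. We therefore ask: *is there any hyperbolic dataset whose plain $k$-NN graph can be searched both quickly and with balanced load?*

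In Euclidean space, known techniques give a negative answer. They rest on the fact that each point is covered by $O_d(k)$ nearest neighbor balls. This fact is false in hyperbolic space, where one element can be the nearest neighbor of all the others.

We answer the question for arbitrary datasets and any curvature. Let $T$ be the length of the routes and $\lambda$ the fraction of routes through the busiest node. For fixed $d$ and sufficiently large fixed $k$, the smallest possible $\lambda$ is as follows.

| Routes | $\mathbb R^d$ (known techniques) | $\mathbb H^d$ (this paper) |
|---|---|---|
| monotone, along outgoing edges | $\Theta(T^{-(d-1)})$ | $\Theta(T^{-(d-1)})$ |
| arbitrary, along outgoing edges | $\Theta(T^{-(d-1)})$ | $T^{-\beta d+O(1)}$ |
| arbitrary, in both directions | $\Theta(T^{-(d-1)})$ | at most $e^{-\Omega(T)}$ for $d\ge3$ |

The first row applies to greedy search and the second to best-first search. The third shows that the separator theorem for Euclidean $k$-NN graphs fails in $\mathbb H^3$. We prove that a one-way version of it survives in every dimension.

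## 2 Preliminaries

**Graph-based search.** Prokhorenkova et al. (2022) analyze threshold graphs and directed $k$-NN graphs with $k=2^{O(d)}$ on uniform hyperbolic data. They bound time and space but do not consider load. Munyampirwa et al. (2024) observe experimentally that searches in flat graph indexes concentrate on a "highway" of hubs. Their graphs are pruned and their data are high-dimensional. We prove a related statement for plain $k$-NN graphs in low dimension.

**Congestion and negative curvature.** Jonckheere et al. (2011) compare geodesic traffic in Euclidean and hyperbolic balls. Chepoi et al. (2017) prove that in a $\delta$-hyperbolic graph, one ball of radius $4\delta$ intercepts the geodesics between half of all pairs. These results concern balls or graphs with a hyperbolic path metric, and routes that are close to geodesics. We assume neither. A $k$-NN graph in $\mathbb H^d$ can be a grid or an expander.

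**Separators.** Miller et al. (1997) prove that $k$-NN graphs in $\mathbb R^d$ have balanced separators of size $O_d(k^{1/d}n^{1-1/d})$. Their covering lemma, together with the Möbius normalization used by Spielman & Teng (2007), gives the Euclidean column above (see the end of Appendix B). We borrow this normalization, and also the practice of bounding congestion by assigning lengths to nodes (Biswal et al., 2010). In hyperbolic space, separators are known for intersection graphs of balls of equal radius (Kisfaludi-Bak, 2020; Bläsius et al., 2024). We know of no earlier separator or congestion bound for $k$-NN graphs of arbitrary hyperbolic datasets.

**Hyperbolic geometry.** We use the upper half-space model. If $h_x$ is the height of $x$, the distance $\rho$ satisfies
$$2\sinh\frac{\rho(x,y)}2=\frac{|x-y|}{\sqrt{h_xh_y}}.\tag{1}$$
Changing the curvature rescales $\rho$ and leaves all neighbor rankings unchanged.

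## 3 Setup and notation

Let $d\ge2$, and let $\mathcal D\subset\mathbb H^d$ consist of $n>k$ points. The directed graph $G_k$ has edges from each element to its $k$ nearest neighbors, with ties broken arbitrarily. Our lower bounds use only the following property: if $x\to y$ is an edge, then at most $k-1$ elements of $\mathcal D\setminus\{x\}$ are strictly closer to $x$ than $y$ is. They therefore also cover threshold graphs of maximum degree $k$.

The query $q$ has an arbitrary distribution on $\mathbb H^d$. Let $\mu$ be the distribution of its nearest neighbor, under a fixed rule for ties. The starting node is drawn from $\mu$ independently of $q$. For queries planted near uniformly random elements, this is the uniform start of Prokhorenkova et al. (2022). In all our examples, $q$ is a uniformly random element of $\mathcal D$.

A search, possibly randomized, produces a simple path from the starting node, called its *route*. It *succeeds* if the route ends at the nearest neighbor of $q$. A route is *monotone* if the distance to $q$ never increases along it, as in greedy search. For best-first search, the route is the chain of nodes through which the answer was discovered.

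The *load* $\lambda(z)$ is the probability that the route contains $z$. We write $\lambda=\max_z\lambda(z)$. Throughout, $\alpha=1+\sqrt2$ and $\beta=\log_2\alpha$.

## 4 Speed and load of graph-based NNS

### 4.1 Hyperbolic points as weighted points

By (1), the neighbors $y$ of $x$ are ranked by $|x-y|/w(y)$, where $w(y)=\sqrt{h_y}$. Treating height as a weight is familiar from random graph models (Bringmann et al., 2019). We use the correspondence in both directions; the proof is in Appendix A.

**Lemma 1.** *(i) Suppose that all atoms of $\mu$ are smaller than $1/2$. Then $\mathbb H^d$ can be identified with a subset of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with positive weights $w$, so that*
$$2\sinh\frac{\rho(x,y)}2=\frac{|x-y|}{w(x)w(y)}$$
*and $\mathsf P(|x-y|\ge1)\ge1/3$ for independent $x,y\sim\mu$.*

*(ii) Any finite set of distinct, positively weighted points in $\mathbb R^{d-1}$ can be placed in $\mathbb H^d$ so that $|u-v|/w(v)<|u-v'|/w(v')$ implies $\rho(u,v)<\rho(u,v')$.*

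### 4.2 Intuition behind the exponents

This subsection is informal. Divide the sphere into cells of diameter $\varepsilon$ and remove the $k$ heaviest elements of each cell, about $k\varepsilon^{-d}$ in total. If all weights were equal, the remaining edges would have length at most $\varepsilon$. For $\varepsilon\ll1/T$, every route crossing the sphere would then meet a removed node.

With unequal weights, long edges survive, but they lead uphill: an edge of length $b\varepsilon$ multiplies a certain potential by at least $b$. To divide the potential by $b$ again, a route must travel a distance of about $b\varepsilon$. A monotone route cannot make such descents while it is far from the query, so it gains nothing on a round trip.

An arbitrary route can use smaller jumps to speed up its descents, recursively. Two descents by a factor $a$ with a jump $b$ between them descend by $a^2/b$ and cover a distance $2a+b$. These quantities agree when $b=(\sqrt2-1)a$. Twice as many steps then cover $1+\sqrt2$ times the distance, so $T$ steps cross $T^\beta$ cells.

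### 4.3 Main results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If a search over $G_k$ succeeds with probability at least $0.9$, and its routes are monotone and have at most $T$ nodes on average, then*
$$\lambda\ge\frac{c^d}{k\,T^{d-1}}.$$

The proof is in Appendix B. Section 5.1 shows that the exponent is optimal. We next drop monotonicity.

**Theorem 2.** *For every $\mathcal D$, $\mu$, $k$ and $T\ge1$, there is a set $S\subset\mathcal D$ with*
$$|S|\le2(d+1)\,k\,(25\,T^\beta)^d$$
*such that, with probability at least $1/6$ over independent $x,y\sim\mu$, every directed path from $x$ to $y$ with at most $T$ nodes meets $S$. In particular, if a search succeeds by a route of at most $T$ nodes with probability at least $0.9$, then $\lambda\ge1/(15|S|)$.*

The proof is in Appendix C. The set $S$ does not depend on the search algorithm, and the bound on its size does not depend on $n$.

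**Corollary 1.** *Suppose that $k=2^{O(d)}$ and $T=(\log n)^{O(1)}$ for a search as in Theorem 2. Then some $(\log n)^{O(d)}$ nodes intercept at least $1/15$ of all searches. If $d\ll\log n/\log\log n$, then $\lambda\ge n^{-o(1)}$.*

For these dimensions, the corollary covers the logarithmic-time regime of Prokhorenkova et al. (2022). The constant $\beta$ in Theorem 2 cannot be reduced.

**Theorem 3.** *For every $d\ge5$ there is $k=k(d)$ such that, for arbitrarily large $T$, some dataset in $\mathbb H^d$ admits always successful routes in $G_k$ with at most $T$ nodes and $\lambda=O_d\big(T^{-\beta(d-4)}\big)$.*

The proof is in Appendix D. For $d\ge16$ we have $\beta(d-4)>d-1$, so these datasets have asymptotically lower load than any Euclidean dataset with the same $d$, $k$ and $T$. Finally, the direction of the edges is essential.

**Theorem 4.** *There are arbitrarily large datasets in $\mathbb H^3$ whose symmetrized 2-NN graphs form a family of bounded-degree expanders. These graphs admit always successful routes with $T=O(\log n)$ and $\lambda=O(\log n/n)$.*

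The proof is in Section 5.2. Every balanced separator of these graphs has $\Omega(n)$ nodes. Nevertheless, Theorem 2 implies that one direction can always be cut cheaply (Appendix E).

**Corollary 2.** *Fix $d$ and $k$. Every sufficiently large $\mathcal D\subset\mathbb H^d$ has a partition $A\cup X\cup B$ such that $|A|,|B|\ge n/50$, $|X|=O\big(n^{1-1/(\beta d+1)}\log n\big)$, and $G_k$ has no edge from $A$ to $B$.*

## 5 Examples

### 5.1 Grids with and without long edges

Place a sufficiently small copy of $\{1,\dots,L\}^d$, $L\ge3$, near a point of the half-space. By (1), strict inequalities between Euclidean distances persist, so $G_{2d}$ contains all grid edges. Correcting the coordinates one after another gives monotone routes with at most $T=dL$ nodes. The $i$-th leg lies on a given grid line with probability at most $L^{1-d}$. Hence $\lambda\le dL^{1-d}=O_d(T^{1-d})$, matching Theorem 1.

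For comparison, add axis-parallel edges of lengths $2,4,8,\dots$ and follow the binary expansions of the coordinate differences. These routes are monotone and have $T=O(\log n)$. Up to translation, each is determined by the difference of its endpoints, which takes at most $2^dn$ values. At most $2^dnT$ of the $n^2$ routes therefore contain a given node, and $\lambda=O_d(\log n/n)$. By Corollary 1, no directed $k$-NN graph with fixed $d$ and $k$ comes close to this.

### 5.2 Expanders: proof of Theorem 4

We adapt the configuration behind the quadratic complexity of weighted Voronoi diagrams (Aurenhammer & Edelsbrunner, 1984). Let $H$ be a cubic bipartite expander with $m$ vertices on each side (see Hoory et al., 2006). For $1\le i,j\le m$, take planar points $a_i=(0,i/m)$ of weight $1$ and $b_j=(5^j,0)$ of weight $1/2$.

For each edge $ij$ of $H$, the intermediate value theorem gives a point $u_{ij}=(t,i/m)$ with $5^j/2<t<5^j$ and $t=2|u_{ij}-b_j|$. Its weighted distances to $a_i$ and $b_j$ both equal $t$, and those to all other $a$'s and $b$'s are larger. Give $u_{ij}$ a small weight $\omega$. Add two satellites $b_j\pm(0,\omega^2)$ of weight $\omega$ for each $j$.

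For small $\omega$, the two nearest neighbors are as follows:

- for $u_{ij}$, the points $a_i$ and $b_j$;
- for $a_i$, two points $a_{i'}$ with $|i-i'|\le2$;
- for $b_j$ or one of its satellites, the other two points of that triple.

By Lemma 1(ii), this is a 2-NN graph in $\mathbb H^3$. Its symmetrization has bounded degree and is spanned by the subdivision of $H$ with the satellites attached, so it is an expander.

Let $P$ be the transition matrix of a lazy symmetric walk that crosses each incident edge with the same constant probability. For some $t=O(\log n)$, all entries of $P^t$ are at least $1/(2n)$. To route from $x$ to $y$, condition the walk to be at $y$ at time $t$ and erase loops. Then
$$\lambda(z)\le\sum_{i=0}^t\sum_{x,y}\frac{P^i(x,z)P^{t-i}(z,y)}{n^2P^t(x,y)}\le\frac{2(t+1)}n.\qquad\square$$

## 6 Conclusion

Curvature can shorten routes in a plain $k$-NN graph, but in fixed dimension it always does so by overloading a few nodes. For monotone routes the trade-off is the Euclidean one. For arbitrary directed routes, the dimension is effectively multiplied by $\log_2(1+\sqrt2)$.

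Several questions remain. We locate the second exponent between $\beta(d-4)$ and $\beta d$ and do not determine the additive constant. Theorems 3 and 4 show that good routes exist, but not that a standard search finds them. We also do not treat monotone routes in symmetrized graphs, or pruned graphs such as HNSW.

## A Auxiliary geometric results

*Proof of Lemma 1.* (i) A Möbius map $g$ satisfies $|gx-gy|=|g'(x)|^{1/2}|g'(y)|^{1/2}|x-y|$, where $|g'|$ is its conformal factor. It therefore preserves the form of (1), with new weights. First apply inverse stereographic projection, and then center $\mu$ by the conformal barycenter construction (Douady & Earle, 1986), which we recall.

The function
$$a\mapsto\int\log\frac{|x-a|^2}{1-|a|^2}\,d\mu(x)$$
on the open unit ball tends to infinity at the boundary, because $\mu$ is finitely supported with atoms below $1/2$. Applying a Möbius map of the ball to both $a$ and $\mu$ changes it by an additive constant. We may thus move its minimum to $0$, where its gradient is $-2\int x\,d\mu$. The mean of $\mu$ is now zero, so $\mathbb E|x-y|^2=2$. Since $|x-y|\le2$, we get $\mathsf P(|x-y|\ge1)\ge1/3$.

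(ii) Place $u$ at $(u,\eta w(u)^2)$. As $\eta\to0$, (1) gives $2\eta\sinh(\rho(u,v)/2)\to|u-v|/(w(u)w(v))$. $\square$

If $\mu$ has an atom of mass at least $1/2$, that node starts at least half of the routes, and Theorems 1 and 2 are trivial. Otherwise we use Lemma 1(i). In Appendices A–C, all lengths are chordal distances on the sphere.

The *scale* $s(z)$ of $z\in\mathcal D$ is the least $r$ such that at least $k+1$ elements $z'$, including $z$, satisfy $|z-z'|\le r$ and $w(z')\ge w(z)$. If there is no such $r$, then $s(z)=\infty$.

**Lemma 2.** *For $0<\varepsilon\le1$, at most $2(d+1)k(1+4/\varepsilon)^d$ elements have $s(z)>\varepsilon$. For every edge $x\to y$ and every $z\in\mathcal D$,*
$$|x-y|\,w(z)\le\big(|x-z|+s(z)\big)\,w(y).\tag{2}$$

*Proof.* Take a maximal $\varepsilon/2$-separated subset of $\mathbb S^d$. Comparing volumes in a shell, its size is at most
$$\frac{(1+\varepsilon/4)^{d+1}-(1-\varepsilon/4)^{d+1}}{(\varepsilon/4)^{d+1}}\le2(d+1)(1+4/\varepsilon)^d.$$
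Its Voronoi cells have diameter at most $\varepsilon$. In each cell, all but the $k$ heaviest elements have scale at most $\varepsilon$.

For (2), assume $s(z)<\infty$. At least $k$ of the elements defining $s(z)$ differ from $x$, so one of these, $z'$, satisfies $\rho(x,z')\ge\rho(x,y)$. Then
$$\frac{|x-y|}{w(y)}\le\frac{|x-z'|}{w(z')}\le\frac{|x-z|+s(z)}{w(z)}.\qquad\square$$

## B Proof of Theorem 1

**Lemma 3.** *Let $y$ and $x$ be nearest neighbors of $q$ and $q'$, respectively, with $|x-y|\ge1$. Let $P$ be a route from $x$ to $y$ that is monotone for $q$, and let $P'$ be a route from $y$ to $x$ that is monotone for $q'$. Then $\sigma:=\sum_{z\in P\cup P'}s(z)\ge1/4000$.*

*Proof.* Suppose that $\sigma<1/4000$, and let $W$ be the largest weight on $P\cup P'$. For an edge $u\to v$ of either route, apply (2) with $z=u$, and then with a node $z\in P\cup P'$ of weight $W$:
$$w(v)\ge\frac{|u-v|}{s(u)}\,w(u),\qquad w(v)\ge\frac{|u-v|}3\,W.\tag{3}$$
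Put $r(u)=|u-q|$. By monotonicity,
$$w(v)\,r(u)\ge w(u)\,r(v)\quad\text{if $v$ equals or follows $u$ on $P$.}\tag{4}$$
Call a node *heavy* if its weight is at least $W/12$.

*Step 1: every heavy node $v$ of $P$ satisfies $|v-y|\le624\sigma$.* If $r(v)=0$, then $v=y$. Otherwise, consider the nodes $u$ from $v$ onwards. If $r(u)\ge r(v)/2$, then $w(u)\ge W/24$ by (4), so the edge of $P$ leaving $u$ has length at most $24s(u)$ by (3).

If all these nodes have $r(u)\ge r(v)/2$, then $|v-y|\le24\sigma$. If not, the first exception is reached by edges of total length at most $24\sigma$, so $r(v)\le48\sigma$. By (4), $r(y)\le12r(v)$, and hence $|v-y|\le13r(v)\le624\sigma$.

The same statement holds for $P'$, with $x$ in place of $y$. Since $y\in P'$ and $|x-y|\ge1$, the node $y$ is not heavy. As $y$ is a nearest neighbor of $q$, we have $r(y)/w(y)\le2/W$. Thus $r(y)\le1/6$ and $r(x)\ge5/6$.

*Step 2: $P$ has an edge $u\to v$ with $|u-v|\ge1/4$, $|u-x|\le300\sigma$ and $|v-y|\le624\sigma$.* Consider the part of $P$ up to its first node with $r<1/4$. Its length exceeds $1/2$. Call an edge $u\to v$ of this part a *jump* if $|u-v|\ge200s(u)$. The other edges have total length at most $200\sigma\le1/8$.

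Let the jumps be $u_i\to v_i$, $1\le i\le m$, in order. By (4), $w(u_{i+1})\ge w(v_i)/8$, so $w(v_{i+1})\ge25w(v_i)$ by (3). If $m\ge2$, summing a geometric series and using both parts of (3) gives
$$\sum_{i<m}|u_i-v_i|\le\frac{25}{24}\cdot\frac{3w(v_{m-1})}W\le\frac{25\,w(u_m)}W\le\frac{25\,s(u_m)}{|u_m-v_m|}.$$
For $m=1$ the sum is empty and the final bound is trivial. That bound is at most $1/8$, so $|u_m-v_m|\ge1/4$. It is therefore at most $100\sigma$, and $|u_m-x|\le300\sigma$. By (3), $v_m$ is heavy, so Step 1 applies to it.

*Step 3.* Symmetrically, $P'$ has an edge $u'\to v'$ of length at least $1/4$ with $|u'-y|\le300\sigma$ and $|v'-x|\le624\sigma$. Apply (2) to $u\to v$ with $z=v'$, and to $u'\to v'$ with $z=v$. Multiplying the two inequalities cancels the weights:
$$\frac1{16}\le\big(|u-v'|+s(v')\big)\big(|u'-v|+s(v)\big)\le(925\sigma)^2.$$
This contradicts $\sigma<1/4000$. $\square$

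*Proof of Theorem 1.* Draw independent queries $q,q'$ with nearest neighbors $y,x$. Search for $q$ from $x$ and for $q'$ from $y$. Each run has the distribution described in Section 3. Lemma 3 applies with probability at least $1/3-2/10=2/15$, so
$$\sum_z\lambda(z)\min\{s(z),1\}\ge a:=\frac1{60000}.$$
The left side equals $\int_0^1\sum_{z:\,s(z)>\varepsilon}\lambda(z)\,d\varepsilon$. Split this integral at $\varepsilon_0=a/(2T)$. Since $\sum_z\lambda(z)\le T$, Lemma 2 gives
$$a\le\varepsilon_0T+\lambda\int_{\varepsilon_0}^12(d+1)k\,(5/\varepsilon)^d\,d\varepsilon\le\frac a2+6\cdot5^dk\lambda\,\varepsilon_0^{1-d}.$$
Hence $\lambda\ge(a/10)^d/(6kT^{d-1})$. $\square$

**The Euclidean case.** For a dataset in $\mathbb R^d$, take the ball around each element that reaches its $k$-th neighbor. Every point is interior to $O_d(k)$ of these balls (Miller et al., 1997). After the same normalization they become spherical caps, of which $O_d(k\varepsilon^{-d})$ have diameter above $\varepsilon$. Both ends of an edge lie in the closed cap of one of them. Along any route from $x$ to $y$, even in the symmetrized graph, the cap diameters thus sum to at least $|x-y|/2$. The same integration gives $\lambda=\Omega_d(1/(kT^{d-1}))$.

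## C Proof of Theorem 2

### C.1 An extremal problem

**Lemma 4.** *If $a,a',b>0$ and $\ell=a+a'+b=aa'/b$, then $\ell^{1/\beta}\le a^{1/\beta}+a'^{1/\beta}$.*

*Proof.* The hypothesis gives $(1+a/\ell)(1+a'/\ell)=2$. If the claim fails, there is $p\in(0,1)$ with $a/\ell<p^\beta$ and $a'/\ell<(1-p)^\beta$. It thus suffices to show that
$$h(p):=(1+p^\beta)\big(1+(1-p)^\beta\big)\le2.$$
By symmetry, assume $p\le1/2$. Logarithmic differentiation shows that $h'$ has the sign of
$$g(p)=(1-p)+(1-p)^{1-\beta}-p-p^{1-\beta}.$$
We have $g(1/2)=0$, and $g''(p)=\beta(\beta-1)\big((1-p)^{-1-\beta}-p^{-1-\beta}\big)<0$ on $(0,1/2)$. So once $g$ is nonnegative, it stays nonnegative up to $1/2$. The maximum of $h$ is therefore attained at an endpoint. Finally, $h(0)=2$ and $h(1/2)=(1+1/\alpha)^2=2$. $\square$

Let $b_1,\dots,b_{N-1}>0$. We regard $b_t$ as the *gap* between $t$ and $t+1$. For an interval $I=\{i,\dots,j\}\subset[N]$, put
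$$\ell(I)=|I|+\sum_{i\le t<j}b_t,\qquad\pi(I)=\prod_{i\le t<j}b_t^{-1}.$$

**Lemma 5.** *If $\pi(I)\le\ell(I)$ for all intervals $I$, then $\pi([N])\le N^\beta$.*

*Proof.* The vector $b\equiv1$ is feasible, and intervals of size two force $b_t\ge\sqrt2-1$. The feasible vectors with $\pi([N])\ge1$ thus form a nonempty compact set, and we may assume that $b$ maximizes $\pi([N])$. Call $I$ *tight* if $\pi(I)=\ell(I)$. Singletons are tight.

Any two tight intervals $I,J$ are nested or disjoint. Otherwise, $\ell(I)+\ell(J)=\ell(I\cup J)+\ell(I\cap J)$ and $\ell(I\cap J)<\min\{\ell(I),\ell(J)\}$. This gives
$$\pi(I\cup J)\,\pi(I\cap J)=\pi(I)\pi(J)=\ell(I)\ell(J)>\ell(I\cup J)\,\ell(I\cap J),$$
contrary to feasibility.

At any maximizer, each gap lies inside a tight interval, since it could otherwise be decreased. Hence $[N]$ is tight, and the tight intervals form a tree under inclusion.

This tree is binary. Suppose that a tight interval $J$ has at least three children, and take two gaps $b_i\ge b_j$ between its children. Every tight interval containing either gap contains $J$. Replace the gaps by $b_ie^\tau$ and $b_je^{-\tau}$ for a small $\tau>0$. Their product is unchanged and their sum strictly increases. We obtain a feasible maximizer in which neither gap lies inside a tight interval, a contradiction.

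Now let a tight interval $J$ have children with $\ell$-values $a,a'$, separated by a gap $b$. Tightness gives $\ell(J)=a+a'+b=aa'/b$. By Lemma 4 and induction, $\ell(J)^{1/\beta}\le|J|$. Take $J=[N]$. $\square$

### C.2 Closed walks

**Lemma 6.** *A closed directed walk with $N$ edges, all of whose nodes have scale at most $\varepsilon$, has total length at most $\frac\beta{\beta-1}N^\beta\varepsilon$.*

*Proof.* Let the nodes be $x_i$, $i\in\mathbb Z/N\mathbb Z$. Define
$$\Phi_i=\max_j\frac{w(x_j)}{|x_i-x_j|+\varepsilon},\qquad b_i=\frac{\Phi_{i+1}}{\Phi_i}.$$
By (2), $|x_i-x_{i+1}|\,\Phi_i\le w(x_{i+1})\le\varepsilon\Phi_{i+1}$, so $|x_i-x_{i+1}|\le\varepsilon b_i$. By the triangle inequality, for consecutive nodes $x_i,\dots,x_j$,
$$\prod_{i\le t<j}b_t^{-1}=\frac{\Phi_i}{\Phi_j}\le1+\frac{|x_i-x_j|}\varepsilon\le1+\sum_{i\le t<j}b_t.$$
Thus every arc of the walk satisfies the hypothesis of Lemma 5.

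Remove the $m$ edges with the largest $b_i$. This leaves arcs with $N_1,\dots,N_m$ nodes, where $\sum N_j=N$. Since $\prod_ib_i=1$, Lemma 5 bounds the product of the removed values by $\prod_jN_j^\beta\le(N/m)^{\beta m}$. The $m$-th largest $b_i$ is therefore at most $(N/m)^\beta$. Sum over $m$ and use $\sum m^{-\beta}\le\beta/(\beta-1)$. $\square$

*Proof of Theorem 2.* Put $\varepsilon=1/(6T^\beta)$ and $S=\{z:s(z)>\varepsilon\}$. Lemma 2 gives the bound on $|S|$.

Suppose that $x$ and $y$ are joined in both directions by paths that avoid $S$ and have at most $T$ nodes. By Lemma 6,
$$2|x-y|\le\frac\beta{\beta-1}\cdot\frac{2^\beta}6<2.$$
So if $|x-y|\ge1$, then $S$ blocks at least one direction. Lemma 1(i) and symmetry give the probability $1/6$. A search as in the theorem then meets $S$ with probability at least $1/6-1/10=1/15$. $\square$

## D Proof of Theorem 3

By Lemma 1(ii), we may work with weighted points in $\mathbb R^{d-1}$. We give each point $u$ a threshold $\theta(u)\ge1$, and say that $u$ *sees* $v\ne u$ if $w(v)\ge\theta(u)|u-v|$. Seen points are strictly closer to $u$, in weighted distance, than unseen ones. If each point sees at most $k$ others, then $G_k$ has an edge from each point to every point it sees.

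### D.1 Crossing a distance $\ell$ in $O(\ell^{1/\beta})$ steps

A *block of level $j$* consists of $2^j$ *stations* on a line. If $0\le i<2^j$ has binary digits $i_0,\dots,i_{j-1}$, then station $i$ has position and weight
$$p_i=\sqrt2\sum_li_l\alpha^l,\qquad w_i=\alpha^{\,j-\sum_li_l}.$$
The block has length $\alpha^j-1$. Its first weight is $\alpha^j$ and its last is $1$. We claim that for $i<i'$ and $\Delta=p_{i'}-p_i$,
$$\frac{w_{i'}}{w_i}\le\Delta-1\ \text{ (with equality if $i'=i+1$)},\qquad\frac{w_i}{w_{i'}}\le\Delta+1.\tag{5}$$

Let $t$ be the highest digit in which $i$ and $i'$ differ. Suppose that below $t$, passing from $i$ to $i'$ changes $a$ digits from $1$ to $0$ and $c$ digits from $0$ to $1$. Then $a+c\le t$ and $w_{i'}/w_i=\alpha^{a-c-1}$. Moreover,
$$\Delta\ge\sqrt2\Big(\alpha^t-\sum_{l=t-a}^{t-1}\alpha^l+\sum_{l=0}^{c-1}\alpha^l\Big)=\alpha^{t-1}+\alpha^{t-a}+\alpha^c-1.$$
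Equality holds for $i'=i+1$, where $a=t$ and $c=0$. We obtain $\Delta-1\ge\alpha^{t-1}$ and $\Delta+1\ge\alpha^{c-1}+2\alpha^c=\alpha^{c+1}$. This proves (5), and also shows that $\Delta\ge\sqrt2$.

Fix $K\ge4$, to be chosen later. We build a *track* on a segment $[0,\ell]$, $\ell\ge1$, starting with a station of weight $1$ at $0$. While the position $p$ of the last station satisfies $\ell-p>2$, do the following:

1. Choose the largest $j\ge0$ with $K\alpha^j\le\min\{p,\ell-p\}$, or $j=0$ if there is none.
2. Append a block of level $j$ starting at $p+\alpha^j+1$. It ends at $p+2\alpha^j<\ell$.

Number all stations of the track in order. Then (5) also holds across blocks. For the first inequality, the gap before a block exceeds its largest weight by exactly $1$, and all station weights are at least $1$. For the second, compare station $i$ with the last station of its own block.

Level $j$ is used only when $\min\{p,\ell-p\}<K\alpha^{j+1}$, hence $O(K)$ times. Since $\alpha^j\le\ell$, there are $O(K\ell^{1/\beta})$ stations.

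Next we attach *auxiliary points* of weight $w_i/2$ to each station $i$. For every station but the last, they lie at $p_i+1/4,p_i+2/4,\dots,p_i+5/4$, and the fifth is called a *launch point*. After the last station, they continue with spacing $1/4$ while remaining below $\ell$. The end $\ell$ is a point of weight $1$ and threshold $2$.

The launch point of station $i$ has threshold
$$\theta=\frac{w_{i+1}}{p_{i+1}-p_i-5/4},$$
which exceeds $w_i$ by (5). Station $i$ and its other auxiliary points have threshold $2w_i$. Thus every point before the end sees its successor on the track. The choice of levels also ensures that
$$\text{a point $v$ with $w(v)>1$ is at distance at least $(K-2)\,w(v)$ from both ends.}\tag{6}$$

### D.2 Assembling the tracks

We arrange the tracks as a mesh of trees (Leighton, 1992). Let $L=2^h$, $\Lambda=\{1,3,\dots,2L-1\}$ and $m=d-3$.

Draw a complete binary tree in the plane with vertices $((2a+1)2^j,\,2^j-1)$, where $0\le j\le h$ and $0\le a<2^{h-j}$. Its leaves are $\Lambda\times\{0\}$. Join each parent and its two children by a cyclically directed triangle, and put a track on each side. Every tree vertex has weight $1$ and threshold $2$ in all its tracks.

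Write $\mathbb R^{d-1}=\mathbb R^m\times\mathbb R^2$, and fix distinct unit vectors $e_1,\dots,e_m\in\mathbb R^2$. For each axis $i$ and each choice of the other $m-1$ coordinates in $\Lambda$, embed a copy of the drawing by
$$(\xi,t)\mapsto(z_1,\dots,z_{i-1},\xi,z_{i+1},\dots,z_m;\ te_i).$$
The dataset is the union of these *trees*. They share only their leaves, which form the grid $\Lambda^m\times\{0\}$. A *sheet* is the union of the $L^{m-1}$ parallel copies of one side, for one axis.

There is $\kappa=\kappa(d)\in(0,1]$ such that a point of a side at distance $r\ge2$ from its nearer end is at distance at least $\kappa r$ from every other sheet. To see this, consider two cases.

- For sheets of another axis, the point has height $t\ge r/2$, and the rays through $e_1,\dots,e_m$ meet at fixed positive angles.
- For sheets of the same axis, project to the drawing. Up to scaling and translation, the triangle in question has vertices $(1,1),(3,1),(2,2)$. Only finitely many configurations of sides occur within distance $1/4$ of it, and in each of them sides meet only at common ends, at positive angles.

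Set $K=2+2/\kappa$.

**Lemma 7.** *If $u$ sees $v$ and $|u-v|>3$, then $u$ is a launch point and $v$ is its successor.*

*Proof.* Since $\theta(u)\ge1$, we have $w(v)\ge|u-v|>3$. By (6) and the choice of $K$, all other sheets, and all ends of tracks in the sheet of $v$, are at distance at least $2w(v)$ from $v$. So $u$ and $v$ are interior points of the same sheet.

Let them be attached to (or equal to) copies of stations $i$ and $i'$, respectively. The copies of a track differ by translations orthogonal to it, so $|p_i-p_{i'}|\le|u-v|+2$. By (5),
$$w_{i'}\le w_i\,(|u-v|+3)<2w_i|u-v|.$$
This rules out both $\theta(u)=2w_i$ and $w(v)=w_{i'}/2$. Hence $u$ is a launch point and $v$ is a station.

If $i'\le i$, then $w(v)\le w_i(p_i-p_{i'}+1)<w_i|u-v|$, and $v$ is not seen. If $i'>i$, then with $\Delta=p_{i'}-p_i$,
$$\frac{w(v)}{|u-v|}\le w_i\,\frac{\Delta-1}{\Delta-5/4}.$$
The right side strictly decreases in $\Delta$ and equals $\theta(u)$ for $i'=i+1$. The inequality is strict if $u$ and $v$ lie on different copies of the track. So $v$ is the successor of $u$. $\square$

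A ball of radius $3$ meets $O_d(1)$ tracks and contains $O(1)$ points of each. By Lemma 7, every point sees at most $k=k(d)$ others. All tracks are therefore directed paths in $G_k$.

### D.3 Routes and load

Any two points of one tree are joined by a directed path that uses $O(1)$ sides of each level. Such a path has $O_d\big(\sum_{j\le h}2^{j/\beta}\big)=O_d(L^{1/\beta})$ nodes.

For an element $x$, let $x'=x$ if $x$ is a leaf. Otherwise, let $x'$ be a uniformly random leaf of the tree containing $x$. If $x$ is uniform in the dataset, then $x'$ is uniform in the grid.

To route from $x$ to $y$, first go to $x'$. Then change the coordinates to those of $y'$ in order, using one tree for each axis. Finally go from $y'$ to $y$, and erase loops. The route has at most $T=C_dL^{1/\beta}$ nodes.

For independent uniform $x,y$, each of the $m+2$ legs uses a given tree with probability at most $L^{1-m}$. Every node lies in at most $m$ trees. Hence
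$$\lambda\le m(m+2)L^{1-m}=O_d\big(T^{-\beta(d-4)}\big).\qquad\square$$

## E Proof of Corollary 2

We use the ball-growing method of Leighton & Rao (1999). Let $t=\lfloor n^{1/(\beta d+1)}\rfloor$, and apply Theorem 2 with uniform $\mu$ and $T=2t+1$. This gives a set $S$ of size $O(n/t)$ that blocks at least $n^2/6$ ordered pairs. Start with $X=S$ and $U=\mathcal D\setminus S$.

While $|U|\ge0.95n$, the set $U$ contains a blocked pair $(x,y)$. In the subgraph induced by $U$, the out-ball of $x$ and the in-ball of $y$ of radius $t$ are disjoint. Choose one with at most $n/2$ nodes. For some radius $j<t$, its next layer is at most $n^{1/t}-1=O(\log n/t)$ times as large as its ball of radius $j$. Remove this smaller ball and the layer from $U$, and add the layer to $X$.

At the end, $0.45n\le|U|<0.95n$ and $|X|=O(n\log n/t)$. Let $A^+$ and $A^-$ be the unions of the removed out-balls and in-balls. No edge leads from $A^+$ to $U$ or from $U$ to $A^-$. No edge leads from $A^+$ to $A^-$ either, as one sees by considering whichever of the two balls was removed first.

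For large $n$, one of $A^+$ and $A^-$ has at least $n/50$ nodes. Take $(A,B)=(A^+,\,U\cup A^-)$ in the first case and $(A,B)=(A^+\cup U,\,A^-)$ in the second. $\square$
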